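# Multi-Headed Softmax Attention as a Wasserstein Gradient Flow of Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flows are a principal tool for describing how tokens move through a transformer. However, a softmax head is not a Wasserstein gradient flow, and the change of metric that repairs this for one head does not extend to several. In this paper we determine all distributions of heads, with arbitrary queries, keys and values subject to a moment condition, whose mean-field dynamics is the Wasserstein gradient flow of some energy. They form an infinite-dimensional family. Apart from a quadratic form in the mean token, the energy is always of Shannon type, and for tied heads it is a superposition of mutual informations. Tied Gaussian heads belong to the family exactly when their mean matches their variance, and the energy is then the mutual information between a token and its query. Moreover, for rotation-invariant distributions in dimension at least six, allowing an arbitrary scalar mobility adds only one example, the single head. Finally, in the Gaussian case we prove an energy-dissipation identity for time-dependent weights, the absence of spurious local minima, a dimension-free stability estimate with polynomial exponent, and an $O(1/H)$ relaxation bound for $H$ Ornstein–Uhlenbeck heads.

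**AMS subject classifications (MSC2020):** 68T07, 49Q22, 35Q49, 94A17.

## 1 Introduction

Transformers [17] underlie most current models of language and vision, and self-attention is the part of the architecture in which tokens interact. If depth is read as time, normalized tokens become particles on a sphere, and their distribution solves a nonlocal continuity equation [6, 15]. Much of what is known about this equation, including the clustering results of [3, 5, 6], rests on an energy that is monotone in depth.

The obstacle to finding such an energy is the softmax denominator. Sander, Ablin, Blondel and Peyré [15] showed that a symmetric softmax head is not a Wasserstein gradient flow, and recovered one by substituting Sinkhorn's normalization. For one symmetric head, the denominator can instead be absorbed into the metric as a mobility [3, 6]. For several heads, Pendharkar [14] obtained a monotone energy when the denominators are dropped or merged into one. In a standard transformer, each head has its own denominator.

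Massucco, Del Grande, Carioni, Brune and Schönlieb [11] described the standard model by a probability distribution of heads that evolves in depth. They proposed the head-averaged interaction energy, with the harmonic mean of the denominators as mobility. They also observed numerically that the squared velocity is of order $1/H$ for $H$ Ornstein–Uhlenbeck heads. Their dissipation identity can fail already for two heads (Remark 2.2). This leaves open the question behind their work, which is our subject: *for which distributions of heads is softmax attention a gradient flow, and of which energy?*

### 1.1 Mathematical setting and main results

Let $d\ge2$, $S=\mathbb S^{d-1}$ and $P_x=\mathrm{Id}-xx^\top$. A head is a pair $(D,V)$ of real $d\times d$ matrices, where $D=Q^\top K$. It is *tied* if $V=D$. No symmetry is assumed. For a distribution $\Theta$ of heads, the Transformer PDE of [11] is
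$$
\partial_t\mu_t+\operatorname{div}_S(\mu_tv_{\mu_t})=0,\qquad
v_\mu(x)=\int P_xV\,\frac{\int y\,e^{\langle x,Dy\rangle}d\mu(y)}{\int e^{\langle x,Dy\rangle}d\mu(y)}\,d\Theta(D,V).\tag{1.1}
$$

Our main result, Theorem 3.1, states that (1.1) is a Wasserstein gradient flow if and only if there are a symmetric matrix $B$ and an entire function $\varphi$ such that
$$
\int\langle\xi,Vz\rangle\,e^{\langle x,Dz\rangle}\,d\Theta=\langle\xi,Bz\rangle+\langle\xi,z\rangle\,\varphi(|x+z|^2)\tag{1.2}
$$
for all $x\in S$, $\xi\perp x$ and $z\in\mathbb R^d$. It also gives the energy explicitly.

The basic example is the distribution $\Theta_\beta$ of
$$
V=D=\beta\,\mathrm{Id}+\sqrt\beta\,\Xi,\qquad\beta>0,\tag{1.3}
$$
where $\Xi$ has independent standard Gaussian entries. For it, (1.1) is the gradient flow, in the unweighted Wasserstein distance, of the mutual information
$$
\mathcal I_\beta(\mu)=I(X;D^\top X),\qquad X\sim\mu\ \text{ independent of }D.
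$$

The reason is Bayes' rule. Under (1.3), the softmax weights of a head form the posterior law of the token $X$ given its query $D^\top X$. Their average over the heads is therefore symmetric and doubly stochastic, with no change to the normalization. The equality of mean and variance in (1.3) is a form of Nishimori's condition [12].

The reading of attention as a posterior mean is known [8, 16]. So are the Wasserstein gradients of a Gaussian-smoothed entropy [4] and of mutual information [9]. To our knowledge, it has not been observed that multi-headed softmax attention realizes these flows, and the classification is new.

### 1.2 Contributions and plan of the paper

- **Classification of Wasserstein gradient flows.** Section 2 encodes $\Theta$ in a generating function. Sections 3.1 and 3.2 prove the criterion (1.2) and solve it for finitely many heads, for tied heads and for tied Gaussian heads.
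- **Classification with an arbitrary mobility.** Section 3.3 shows that, for rotation-invariant $\Theta$ and $d\ge6$, the only further gradient flow is the single head of [3, 6].
- **The time-dependent flow.** Section 4 identifies the solutions for $\Theta_{\beta_t}$ with curves of maximal slope and studies their long-time behavior.
- **Robustness and stability.** Section 5 gives a stability exponent of sharp order $\beta^{3/2}$, whereas that of a single head can be exponential in $\beta$. It also proves the $O(1/H)$ bound.

## 2 From the Transformer PDE to a generating function

### 2.1 Heads as distributions

We assume throughout that
$$
\int(1+\|V\|)\,e^{r\|D\|}\,d\Theta<\infty\qquad\text{for every }r>0.\tag{H}
$$
This covers bounded and Gaussian weights. Set
$$
e_z(u)=e^{\langle u,z\rangle},\qquad Z_\mu=\int e_y\,d\mu(y),\qquad m_\mu=\int y\,d\mu(y).
$$
Then $|\log Z_\mu(u)|\le|u|$. Each derivative of $\log Z_\mu$ is a cumulant of a probability measure on $S$, so it is bounded uniformly in $\mu$ and $u$. Together with (H), these bounds justify the differentiations under the integral sign below. They also make $v_\mu(x)$ Lipschitz in $(\mu,x)$, so (1.1) has a unique solution, transported by its characteristics. We write $\mathrm W_2$ for the Wasserstein distance with cost $|x-y|^2$.

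Let $\mathcal T$ be the space of smooth functions on $\mathbb R^d$ whose derivatives of every order grow at most exponentially. Let $\mathcal T'$ consist of the finite sums $\tau(f)=\sum_\alpha\int\partial^\alpha f\,d\lambda_\alpha$, where the signed measures $\lambda_\alpha$ have all exponential moments. This class is stable under multiplication by real elements of $\mathcal T$. The Laplace transform $\hat\tau(z)=\tau(e_z)$ is entire. It determines $\tau$, by Fourier uniqueness and a cutoff argument.

For a tangent vector $p=(x,\xi)$, with $x\in S$ and $\xi\perp x$, define
$$
\dot e_p(u)=\langle u,\xi\rangle e_x(u),\qquad\kappa_p(f)=\int\langle\xi,V\nabla f(D^\top x)\rangle\,d\Theta .
$$
Then $\kappa_p\in\mathcal T'$, and $N_p:=\hat\kappa_p$ is the left-hand side of (1.2). We will use
$$
\langle\xi,v_\mu(x)\rangle=\kappa_p(\log Z_\mu),\qquad\widehat{\dot e_p\tau}(z)=\partial_\xi\hat\tau(x+z).\tag{2.1}
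$$
In particular, the *generating function* $N$ determines $v$.

### 2.2 Gradient structures

A gradient flow with mobility $b$ satisfies $b_\mu v_\mu=-\nabla_S\frac{\delta\mathcal F}{\delta\mu}$. We require only what this equation says about finitely many particles.

**Definition 2.1.** A *gradient structure* for $\Theta$ consists of an energy $\mathcal F:\mathcal P(S)\to\mathbb R$ and a continuous mobility $b:\mathcal P(S)\times S\to(0,\infty)$ with the following property. For all $n$ and all positive masses $a_i$ of sum one, with $\mu=\sum_{i\le n}a_i\delta_{x_i}$, the functions $\mathcal F(\mu)$ and $b_\mu(x)$ are $C^1$ in the positions, and
$$
\nabla_{x_i}\mathcal F(\mu)=-a_i\,b_\mu(x_i)\,v_\mu(x_i).
$$

**Remark 2.2.** The energy $\mathcal E(\mu)=\frac12\iiint e^{\langle x,Dy\rangle}d\mu\,d\mu\,d\Theta$ used in [11] need not be monotone. Take the two tied heads $-A$ and $2A$, where $A=\operatorname{diag}(1,-1,0,\dots,0)$. A Dirac mass moves by $\dot x=\frac12P_xAx$, and along a suitable orbit $s=\langle x,Ax\rangle$ increases from $-1$ to $1$. But $\mathcal E(\delta_x)=\frac14(e^{-s}+e^{2s})$ has a strict minimum at $s=-\frac13\log2$. Thus the identity in [11, Section 4.3] fails for either sign of the flow. We use the model of [11], but none of its theorems.

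We call $\Theta$ *isotropic* if it is invariant under $(D,V)\mapsto(RDR^\top,RVR^\top)$ for all $R\in O(d)$. For $p=(x,\xi)$ and $q=(y,\eta)$, put
$$
T_\mu(p,q)=\kappa_p(\dot e_q/Z_\mu).
$$
As in [15], our necessary condition comes from the symmetry of second derivatives.

**Lemma 2.3.** *Let $(\mathcal F,b)$ be a gradient structure and let $\mu$ be finitely supported. Then $b_\mu v_\mu$ has zero circulation along every smooth closed curve. Moreover,*
$$
b_\mu(x)\,T_\mu(p,q)=b_\mu(y)\,T_\mu(q,p)\tag{2.2}
$$
*in each of the following cases:*

*(a) $b\equiv1$;*

*(b) $\Theta$ is isotropic, $\xi=\eta$, and $\mu$ is supported in $\xi^\perp$.*

*Proof.* The $x$-gradient of $\epsilon^{-1}\mathcal F((1-\epsilon)\mu+\epsilon\delta_x)$ converges uniformly to $-b_\mu v_\mu$ as $\epsilon\to0$. This gives the first claim.

Next let $\nu=(1-2\epsilon)\mu+\epsilon\delta_x+\epsilon\delta_y$. The function $\mathcal F(\nu)$ is $C^2$ in $(x,y)$, because its gradient is $C^1$. By (2.1), its mixed derivative in the directions $\xi,\eta$ is
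$$
-\epsilon^2\,b_\nu(x)\,T_\nu(p,q)-\epsilon\,\big(\partial_\eta b_\nu(x)\big)\,\langle\xi,v_\nu(x)\rangle .
$$
The last term vanishes in case (a). It vanishes in case (b) as well, since the reflection across $\xi^\perp$ fixes $\nu$ and $x$, and hence $v_\nu(x)$. Exchange the order of differentiation, divide by $\epsilon^2$, and let $\epsilon\to0$. ∎

## 3 Gradient flow characterization of multi-headed attention

### 3.1 The classical Wasserstein distance

**Theorem 3.1.** *Let $d\ge2$ and let $\Theta$ satisfy (H). The following are equivalent.*

*(i) $\Theta$ has a gradient structure with $b\equiv1$.*

*(ii) Identity (1.2) holds for a real symmetric matrix $B$ and a real entire function $\varphi$.*

*(iii) There are a real symmetric matrix $B$ and an $O(d)$-invariant $\rho\in\mathcal T'$ such that $v_\mu=-\nabla_S\frac{\delta\mathcal F}{\delta\mu}$ for all $\mu\in\mathcal P(S)$, where*
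$$
\mathcal F(\mu)=-\tfrac12\langle m_\mu,Bm_\mu\rangle-\rho(Z_\mu\log Z_\mu).\tag{3.1}
$$

*Proof.* The chain rule gives (iii)⇒(i). Steps 1 and 2 prove (i)⇒(ii), and Step 3 proves (ii)⇒(iii).

**Step 1: a potential for $N$.** Fix $p=(x,\xi)$ and $q=(y,\eta)$, and set $\tau=\dot e_q\kappa_p-\dot e_p\kappa_q$. By Lemma 2.3(a),
$$
\tau\Big(\frac1{e_o+\epsilon_1e_{y_1}+\epsilon_2e_{y_2}}\Big)=0\qquad(o,y_1,y_2\in S,\ \ \epsilon_1,\epsilon_2\ge0).
$$
Applying $\partial_{\epsilon_1}\partial_{\epsilon_2}$ at zero gives $\hat\tau(y_1+y_2-3o)=0$. The sums $y_1+y_2$ fill a ball, so $\hat\tau\equiv0$. Evaluating $\hat\tau$ at $s-x-y$ and using (2.1), we find
$$
\partial_\eta N_{(x,\xi)}(s-x)=\partial_\xi N_{(y,\eta)}(s-y)\qquad(s\in\mathbb R^d).
$$

The left side does not involve $y$, and the right side does not involve $x$. Every vector is tangent to $S$ at some point. The common value is therefore a function $h_s(\xi,\eta)$ of $s,\xi,\eta\in\mathbb R^d$ alone. It is symmetric and linear in $\eta$, hence bilinear, and it is entire in $s$.

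For each $\xi$, the form $h_s(\xi,\cdot)$ is a differential in $s$. Thus $\partial_kh_{ij}$ is symmetric in all three indices. It follows that $h$ is the Hessian of the entire function $c(s)=\int_0^1(1-t)h_{ts}(s,s)\,dt$. Since $N_p(0)=0$,
$$
N_p(z)=\partial_\xi c(x+z)-\partial_\xi c(x).\tag{3.2}
$$

**Step 2: the potential is radial up to a quadratic.** Here we use that queries are linear in the token. For $k\ge1$, the terms of degree $k$ in $z$ in (3.2) give
$$
\nabla_S(\partial_z^kc)(x)=P_xF(x),\qquad F(x)=k\int Vz\,\langle x,Dz\rangle^{k-1}d\Theta .
$$
The field $F$ is a homogeneous polynomial of degree $k-1$. Hence
$$
\Delta_S(\partial_z^kc)=\operatorname{div}F-(d+k-2)\langle x,F\rangle
$$
has degree at most $k$. So $c$ has the following property:

(P) For all $k\ge1$ and $z\in\mathbb R^d$, the restriction of $\partial_z^kc$ to $S$ contains no spherical harmonic of degree above $k$.

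Let $Y\neq0$ be a real harmonic polynomial, homogeneous of degree $l\ge1$. By the Taylor expansion of $c$, its component along $Y$ is $c_Y(|s|^2)Y(s)$ with $c_Y$ entire. By Schur orthogonality, this component is a weighted average of the functions $c\circ R$, $R\in O(d)$. It therefore satisfies (P). On $S$,
$$
\partial_z^k\big(c_Y(|s|^2)Y(s)\big)=2^kc_Y^{(k)}(1)\,\langle z,s\rangle^kY(s)+\text{a polynomial of degree less than }k+l .
$$
The polynomial $|s|^2$ is irreducible over $\mathbb R$ and divides neither $Y$ nor $\langle z,s\rangle$, for $z\ne0$. So $\langle z,s\rangle^kY(s)$ has a nonzero harmonic component of degree $k+l>k$. Property (P) forces $c_Y^{(k)}(1)=0$ for every $k\ge1$, and $c_Y$ is constant.

If this constant is nonzero, (P) with $k=1$ gives $l\le2$, because $\partial_zY$ is harmonic of degree $l-1$. Therefore
$$
c(s)=c_0(|s|^2)+\tfrac12\langle s,Bs\rangle+\text{a linear function},
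$$
with $c_0$ entire. Now (3.2) is (1.2) with $\varphi=2c_0'$.

**Step 3: the energy.** Assume (ii), and now put $c(s)=\frac12\int_0^{|s|^2}\varphi$. The functional $\kappa'_p(f)=\kappa_p(f)-\langle B\xi,\nabla f(0)\rangle$ has Laplace transform $\partial_\xi c(x+z)$. Taking for $\xi$ the $i$-th coordinate vector and any $x\perp\xi$, we obtain $\tau_i=e_{-x}\kappa_p'\in\mathcal T'$ with $\hat\tau_i=\partial_ic$. Define
$$
\rho(f)=\sum_{i=1}^d\int_0^1\tau_i\big(u\mapsto(\partial_if)(tu)\big)\,dt .
$$
Then $\rho\in\mathcal T'$ and $\hat\rho(s)=\int_0^1\langle s,\nabla c(ts)\rangle\,dt=c(s)$. Since Laplace transforms determine elements of $\mathcal T'$, the functional $\rho$ is $O(d)$-invariant and
$$
\kappa_p(f)=\langle B\xi,\nabla f(0)\rangle+\rho(\dot e_pf).\tag{3.3}
$$
Taking $f=\log Z_\mu$ shows that $v_\mu$ is the spherical gradient of $\langle x,Bm_\mu\rangle+\rho(e_x\log Z_\mu)$. This is minus the first variation of (3.1), up to the term $\rho(e_x)$, which is constant on $S$. ∎

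The next corollary explains why these flows are not seen with a fixed finite set of heads.

**Corollary 3.2.** *If $\Theta$ is finitely supported and satisfies (i), then $v_\mu(x)=P_xB'm_\mu$ for a symmetric matrix $B'$. This is the velocity of uniform attention.*

*Proof.* Each $\kappa_p$ has finite support. By (3.3), the support of $\rho$ contains no sphere of positive radius, so it is contained in $\{0\}$. Then $\kappa_p$ is supported at the origin and has order at most one. Hence $N_p$ is linear and $\varphi$ is constant. ∎

### 3.2 Tied and Gaussian heads

Suppose that $\rho$ is a positive invariant measure in $\mathcal T'$ and that $e_x\rho$ is a probability measure for $x\in S$. Let $X\sim\mu$, and let $U$ have law $e_X\rho$ given $X$. Then
$$
I(X;U)=\mathbb E\log\frac{e_X(U)}{Z_\mu(U)}=\mathbb E\langle U,X\rangle-\rho(Z_\mu\log Z_\mu).\tag{3.4}
$$
The first term does not depend on $\mu$. So the second term in (3.1) is a mutual information, up to a constant.

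When $\rho$ is carried by the sphere $\{|u|=r\}$, we denote it by $\sigma_r$. Then $\pi_{r,x}=e_x\sigma_r$ is a von Mises–Fisher law, and we write $\mathcal J_r(\mu)\in[0,2r]$ for (3.4).

For tied heads, let $k_x$ be the law of the query $D^\top x$. Then
$$
\kappa_p(f)=\partial_\xi\,k_x(f),\qquad v_\mu(x)=\nabla_S\,k_x(\log Z_\mu).\tag{3.5}
$$

**Corollary 3.3.** *A distribution of tied heads satisfies (i) if and only if there is a signed Radon measure $\nu$ on $(0,\infty)$ such that*
$$
k_x-k_{x'}=\int(\pi_{r,x}-\pi_{r,x'})\,d\nu(r)\quad\text{on }\mathbb R^d\setminus\{0\},\qquad x,x'\in S.\tag{3.6}
$$
*In that case $\mathcal F=\int\mathcal J_r\,d\nu(r)$ is an energy, and (1.2) holds with $B=0$.*

*Proof.* Assume (i). Integrating (3.3) along a path from $x'$ to $x$ gives $k_x-k_{x'}=(e_x-e_{x'})\rho$ away from the origin. Near a given $u\ne0$, the factor $e_x-e_{x'}$ does not vanish if $x=-x'=u/|u|$. So $\rho$ is an invariant signed Radon measure on $\mathbb R^d\setminus\{0\}$. It can be written as $\int\sigma_r\,d\nu(r)$, which gives (3.6).

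Conversely, assume (3.6). The measures $\pi_{r,x}-\pi_{r,-x}$ live on disjoint spheres and have total variation at least a constant times $\min(r,1)$. By (H), $\int re^{ar}d|\nu|(r)<\infty$ for all $a$. Both sides of (3.6) have total mass zero on $\mathbb R^d$, so (3.6) holds at the origin too.

Test (3.6) against $\log Z_\mu$. Since $-\pi_{r,x}(\log Z_\mu)$ is a first variation of $\mathcal J_r$ and is bounded by $r$ in absolute value, (3.5) gives $v_\mu=-\nabla_S\frac{\delta\mathcal F}{\delta\mu}$. Testing against $e_z$ gives $N_p(z)=\int\partial_\xi\hat\sigma_r(x+z)\,d\nu(r)$. As each $\hat\sigma_r$ is radial, this is (1.2) with $B=0$. ∎

Bounded examples exist. In even dimension, take $D=r(\cos\vartheta\,\mathrm{Id}+\sin\vartheta\,J)$, where $J$ is a uniformly random orthogonal matrix with $J^2=-\mathrm{Id}$. Let $\vartheta\in[0,\pi]$ be independent of $J$, with density proportional to $e^{r\cos\vartheta}\sin^{d-2}\vartheta$. Then $k_x=\pi_{r,x}$. Condition (1.2) is linear in $\Theta$, so mixtures of examples are again examples.

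**Corollary 3.4.** *Let $V=D$ be a Gaussian matrix with any mean and covariance, and suppose $v\not\equiv0$. Then (i) holds if and only if, for some $\beta>0$,*
$$
D^\top x\sim\mathcal N(\beta x,\beta\,\mathrm{Id})\qquad\text{for all }x\in S.\tag{3.7}
$$
*The energy is then $I(X;D^\top X)$.*

*Proof.* Condition (3.7) says that $k_x=e_x\rho$ with $\rho=e^{-\beta/2}\mathcal N(0,\beta\,\mathrm{Id})$. Sufficiency and the formula for the energy follow from (3.4) and (3.5).

Conversely, assume (i) and set $M(x,z)=\mathbb Ee^{\langle x,Dz\rangle}$. Then $\log M$ is quadratic in $z$. By Corollary 3.3,
$$
M\,\partial_\xi\log M=\langle\xi,z\rangle\,\varphi(|x+z|^2),\qquad\varphi\not\equiv0,
$$
where $\partial_\xi$ acts on $x$. Fix $x$ and $\xi\neq0$. The polynomial $\partial_\xi\log M$ vanishes on $\xi^\perp$, so it equals $\langle\xi,z\rangle L(z)$ with $L$ affine. Thus $LM=\varphi(|x+z|^2)$.

The zero set of $L$ is invariant under rotations about $-x$, so $L$ is a nonzero constant. Hence $\log M(x,\cdot)$ is radial about $-x$. It vanishes at $z=0$, so $\log M=\frac\beta2(|x+z|^2-1)$. The number $\beta$ is determined by $\varphi$, and is thus independent of $x$. It is a variance, and it is nonzero because $v\not\equiv0$. This is (3.7). ∎

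In particular, for $f,\sigma,\lambda>0$, the tied heads $\lambda(f\,\mathrm{Id}+\sigma\Xi)$ give a Wasserstein gradient flow at exactly one inverse temperature, $\lambda=f/\sigma^2$.

### 3.3 Weighted Wasserstein distances

**Theorem 3.5.** *Let $d\ge6$ and let $\Theta$ be isotropic and satisfy (H). Then $\Theta$ has a gradient structure, for some energy and some mobility, if and only if one of the following holds:*

*(a) $\Theta$ satisfies the conditions of Theorem 3.1;*

*(b) $v$ is the velocity of a single head $(D,V)=(\beta\,\mathrm{Id},c\,\mathrm{Id})$, with real $\beta\ne0$ and $c$.*

*Proof.* In case (b), take $b_\mu(x)=Z_\mu(\beta x)$ and $\mathcal F(\mu)=-\frac c{2\beta}\iint e^{\beta\langle x,y\rangle}d\mu\,d\mu$, as in [3, 6]. It remains to prove necessity.

By isotropy, $P_x\int Vz\,e^{\langle x,Dz\rangle}d\Theta$ is a multiple of $P_xz$. For orthonormal $x,\xi$, the function $N_{(x,\xi)}(\alpha x+t\xi)$ is entire, odd in $t$ and independent of the pair $x,\xi$. Hence
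$$
N_{(x,\xi)}(z)=\langle\xi,z\rangle\;g\Big(\frac{|x+z|^2-1}2,\frac{|z|^2}2\Big)
$$
for a real entire function $g(s,a)$. Case (a) holds if $g$ does not depend on $a$, and case (b) holds if $g=ce^{\beta(s-a)}$ with $\beta\ne0$. We may assume $g\not\equiv0$.

**Step 1: reversibility on an equator.** Fix a unit vector $\xi$ and let $S'=S\cap\xi^\perp$. For $x,y\in S'$, write $R_\mu(x,y)=T_\mu((x,\xi),(y,\xi))$. If $\mu$ is finitely supported in $S'$, Lemma 2.3(b) gives
$$
\prod_{(i,j)}R_\mu(x_i,x_j)=\prod_{(i,j)}R_\mu(x_j,x_i)\qquad(x_1,x_2,x_3\in S').\tag{3.8}
$$
Here and below, $(i,j)$ runs over $(1,2),(2,3),(3,1)$. The mobility has cancelled.

Take $\mu=(\delta_o+\epsilon\delta_{x_0})/(1+\epsilon)$ with $o,x_0\in S'$, and put
$$
a_i=\tfrac12|x_i-o|^2,\qquad s_{ij}=\langle x_i-o,x_j-o\rangle .
$$
We have $1/Z_\mu=(1+\epsilon)\big(e_{-o}-\epsilon e_{x_0-2o}+O(\epsilon^2)\big)$. By (2.1),
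$$
\frac{R_\mu(x_i,x_j)}{1+\epsilon}=g(s_{ij},a_j)-\epsilon\,g(s_{ij}+s_{i0}+s_{j0},\ a_j+a_0+s_{j0})+O(\epsilon^2).\tag{3.9}
$$
The four numbers $a_i$ and the six numbers $s_{ij}$ with $0\le i<j\le3$ are affine coordinates for the Gram matrix of $o,x_0,\dots,x_3$. Since $\dim\xi^\perp\ge5$, their range contains an open subset of $\mathbb R^{10}$. Identities obtained from (3.8) therefore hold for meromorphic functions of ten independent variables.

**Step 2: order zero.** At $\epsilon=0$, (3.8) reads $\prod_{(i,j)}g(s_{ij},a_j)/g(s_{ij},a_i)=1$. Only one factor contains $s_{12}$. So $g(s,a_2)/g(s,a_1)$ is independent of $s$, and $g(s,a)=\phi(s)\chi(a)$ with $\phi,\chi$ real entire. If $\chi$ is constant we are in case (a). Assume from now on that it is not.

**Step 3: order one.** The logarithmic derivative of (3.8) at $\epsilon=0$, evaluated at $a_0=0$, gives
$$
\sum_{(i,j)}\frac{\phi(s_{ij}+s_{i0}+s_{j0})}{\phi(s_{ij})}\,(h_j-h_i)=0,\qquad h_i=\frac{\chi(a_i+s_{i0})}{\chi(a_i)} .\tag{3.10}
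$$
Again only one term contains $s_{12}$, and $h_2-h_1\not\equiv0$. So $\phi(s+t)/\phi(s)$ is independent of $s$. After moving a constant into $\chi$, we have $\phi(s)=e^{\beta s}$.

Now (3.10) says that the three rows $(1,e^{-\beta s_{i0}},h_i)$ have zero determinant. If $\beta\ne0$, fixing two rows with distinct second entries gives
$$
\chi(a+t)/\chi(a)=c_1+c_2e^{-\beta t}.
$$
Thus $\chi'/\chi$ is a constant $k\neq0$, and $e^{kt}=c_1+c_2e^{-\beta t}$. This forces $k=-\beta$, which is case (b).

**Step 4: exclusion of $\beta=0$.** Suppose $g(s,a)=\chi(a)$. Then $N_{(x,\eta)}$ is independent of $x$ and linear in $\eta$, and so is $\kappa_{(x,\eta)}$. Hence $v_\mu(x)=P_xw_\mu$ for some vector $w_\mu$, and $R_\mu(x,y)=r_\mu(y)$.

By (2.2), $r_\mu$ is a constant multiple of $b_\mu$ on $S'$. The first claim of Lemma 2.3 then gives $dr_\mu\wedge d\langle x,w_\mu\rangle=0$ on $S'$.

Keep $\mu$ as in Step 1, and set $a=1-\langle x,o\rangle$ and $s=\langle x-o,x_0-o\rangle$. By (3.9) and (2.1), up to terms of order $\epsilon^2$,
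$$
\frac{r_\mu(x)}{1+\epsilon}=\chi(a)-\epsilon\chi(a+a_0+s),\qquad w_\mu=\chi(0)\,o+\epsilon\chi(a_0)(x_0-o).
$$
The coefficient of $\epsilon\,da\wedge ds$ must vanish, so
$$
\chi'(a)\chi(a_0)=\chi(0)\chi'(a+a_0+s).
$$
By analyticity this holds for all $a,a_0,s$. Taking $s=-a_0$ shows that $\chi$ is constant, a contradiction. ∎

**Remark 3.6.** The Ornstein–Uhlenbeck experiments of [11, Section 6] use symmetrized noise. Their invariant law is that of $V=D=\mathrm{Id}+\frac12(\Xi+\Xi^\top)$, for which
$$
N_{(x,\xi)}(z)=\langle\xi,z\rangle\big(1+\tfrac12\langle x,z\rangle\big)\,\mathbb Ee^{\langle x,Dz\rangle}.
$$
For $\mu=\delta_o$, $p=(o,\xi)$ and $q=(-o,\xi)$ with $|\xi|=1$, we get $T_\mu(p,q)=0$ and $T_\mu(q,p)=1$. By (2.2), this law has no gradient structure in any dimension $d\ge2$. Without the symmetrization, the same equation with the same parameters has invariant law $\Theta_1$, which has one.

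## 4 The time-dependent gradient flow of mutual information

From now on we study the heads (1.3). Let $X$ be a bounded random vector, let $G$ be an independent standard Gaussian vector, and put $Y=\sqrt\beta X+G$. A bar denotes conditional expectation given $Y$. Set
$$
\mathcal A(X)=\beta\,\mathbb E[\bar X\mid X].
$$
If $X$ has law $\mu\in\mathcal P(S)$, then $\bar X=\nabla\log Z_\mu(\sqrt\beta\,Y)$. By (3.5) and (3.7),
$$
v_\mu(X)=P_X\mathcal A(X),\qquad\mathcal I_\beta(\mu)=I(X;Y).
$$
The same velocity is thus obtained with the deterministic values $V=\beta\,\mathrm{Id}$, for which $\mathcal A(X)$ is the attention output. Comparing the conditional law of $Y$ with $\mathcal N(\sqrt\beta m_\mu,\mathrm{Id})$ gives
$$
0\le\mathcal I_\beta(\mu)\le\tfrac\beta2(1-|m_\mu|^2).\tag{4.1}
$$
Moreover, $\mathcal I_\beta$ vanishes exactly at Dirac masses.

### 4.1 Solutions as curves of maximal slope

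Write $\operatorname{mmse}_\beta(\mu)=\mathbb E|X-\bar X|^2\in[0,1]$. The identity of Guo, Shamai and Verdú [7] states that $\partial_\beta\mathcal I_\beta=\frac12\operatorname{mmse}_\beta$.

Let $t\mapsto\beta_t>0$ be $C^1$. Along a curve $\mu_t$, let $v_t$ be the field (1.1) for $\Theta_{\beta_t}$ and $\mu_t$. Norms and inner products of fields are taken in $L^2(\mu_t)$.

**Theorem 4.1.** *A curve $\mu\in AC^2([0,T];(\mathcal P(S),\mathrm W_2))$ solves the Transformer PDE with heads $\Theta_{\beta_t}$ if and only if*
$$
\mathcal I_{\beta_T}(\mu_T)+\frac12\int_0^T\big(|\dot\mu_t|^2+\|v_t\|^2\big)dt\le\mathcal I_{\beta_0}(\mu_0)+\frac12\int_0^T\dot\beta_t\operatorname{mmse}_{\beta_t}(\mu_t)\,dt .\tag{4.2}
$$
*In that case equality holds.*

*Proof.* By [2, Theorem 8.3.1], the curve solves a continuity equation with a velocity $w_t$ such that $\|w_t\|=|\dot\mu_t|$ for almost every $t$, and every admissible velocity has at least this norm. Admissible velocities are tangent to $S$.

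For any square-integrable admissible $w$, we have $\partial_tZ_{\mu_t}(u)=\int\langle u,w_t\rangle e_x(u)\,d\mu_t(x)$. Differentiating (3.4) gives
$$
\frac d{dt}\mathcal I_{\beta_t}(\mu_t)=\tfrac12\dot\beta_t\operatorname{mmse}_{\beta_t}(\mu_t)-\langle v_t,w_t\rangle .\tag{4.3}
$$
With the minimal $w$, the left side of (4.2) minus the right side equals $\frac12\int_0^T\|w_t-v_t\|^2dt$. So (4.2) implies $w=v$ and equality. Conversely, if $v$ is admissible, then $|\dot\mu_t|\le\|v_t\|$, and (4.3) with $w=v$ gives (4.2). ∎

These weights fit the stochastic model of [11]. If $\dot\beta_t\ge-2\beta_t$ and $W$ is a standard matrix Brownian motion, the equation
$$
dD_t=\big((\beta_t+\dot\beta_t)\mathrm{Id}-D_t\big)dt+\sqrt{2\beta_t+\dot\beta_t}\;dW_t\tag{4.4}
$$
carries $\Theta_{\beta_0}$ to $\Theta_{\beta_t}$.

### 4.2 The second variation

Let $\Psi(X)=\frac\beta2\mathbb E|X|^2-I(X;Y)$. This is the relative entropy of $Y$ with respect to $G$, and it equals $\frac\beta2-\mathcal I_\beta(\mu)$ when $|X|=1$. The lower bound below is a form of the known concavity of Gaussian mutual information in the signal-to-noise matrix [13]. We prove it directly.

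**Lemma 4.2.** *Let $|X|\le1$, let $\xi$ be bounded, and let $(X,\xi)$ be independent of $G$. The derivatives of $t\mapsto\Psi(X+t\xi)$ at zero satisfy*
$$
\Psi'=\mathbb E\langle\xi,\mathcal A(X)\rangle,\qquad\beta\,\mathbb E|\bar\xi|^2\le\Psi''\le\big(\beta+\sqrt{2/\pi}\,\beta^{3/2}\big)\mathbb E|\xi|^2 .
$$

*Proof.* Let $p$ and $\gamma$ be the densities of $Y$ and $G$. Put $C=\operatorname{Cov}(X\mid Y)$ and $\Gamma=\operatorname{Cov}(\xi,X\mid Y)$. Differentiating Bayes' formula in $y$ gives
$$
\nabla\log(p/\gamma)=\sqrt\beta\,\bar X,\qquad\nabla\bar X=\sqrt\beta\,C,\qquad\nabla\bar\xi=\sqrt\beta\,\Gamma .
$$
Also $\partial_tp=-\sqrt\beta\operatorname{div}(p\bar\xi)=\sqrt\beta\,p\,\mathbb E[\langle\xi,G\rangle\mid Y]$. Differentiating $\Psi=\int p\log(p/\gamma)$, we obtain $\Psi'=\beta\,\mathbb E\langle\xi,\bar X\rangle=\mathbb E\langle\xi,\mathcal A(X)\rangle$ and
$$
\Psi''=\int\frac{(\partial_tp)^2}p+\beta^2\,\mathbb E\langle\xi,C\xi\rangle .
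$$

The first term is at most $\beta\,\mathbb E|\xi|^2$, by Jensen's inequality. Gaussian integration by parts and $|\bar X|\le1$ give
$$
\sqrt\beta\,\mathbb E\langle\xi,C\xi\rangle=\mathbb E\big[\langle\xi,G\rangle\langle\xi,\bar X\rangle\big]\le\sqrt{2/\pi}\;\mathbb E|\xi|^2 .
$$
This proves the upper bound.

For the lower bound, two integrations by parts yield
$$
\int\frac{(\operatorname{div}(p\bar\xi))^2}p=\int\Big(\operatorname{tr}\big((\nabla\bar\xi)^2\big)-\langle\bar\xi,\nabla^2\log p\;\bar\xi\rangle\Big)p .
$$
Since $\nabla^2\log p=\beta C-\mathrm{Id}$,
$$
\Psi''=\beta\,\mathbb E|\bar\xi|^2+\beta^2\,\mathbb E\big[\operatorname{tr}(\Gamma^2)+\operatorname{tr}(C\operatorname{Cov}(\xi\mid Y))\big].
$$
Let $(X_1,\xi_1)$ and $(X_2,\xi_2)$ be conditionally independent copies of $(X-\bar X,\xi-\bar\xi)$ given $Y$. The bracket equals $\frac12\mathbb E[(\langle\xi_1,X_2\rangle+\langle\xi_2,X_1\rangle)^2\mid Y]$, which is nonnegative. ∎

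The design of energy-stable layers is proposed in [11, Section 7.1]. Here the ordinary explicit layer is energy-stable for every step size.

**Corollary 4.3.** *Let $|X|=1$ and $h>0$. Let $X^+$ be the normalization of $X+h\mathcal A(X)$, with $X^+=X$ where this vector vanishes. The laws $\mu$ and $\mu^+$ satisfy*
$$
\mathcal I_\beta(\mu^+)+\tfrac1{2h}\mathrm W_2^2(\mu^+,\mu)\le\mathcal I_\beta(\mu).
$$

*Proof.* Lemma 4.2 gives $\Psi(X^+)-\Psi(X)\ge\mathbb E\langle X^+-X,\mathcal A(X)\rangle$. From $\langle X^+-X,X+h\mathcal A(X)\rangle\ge0$ we get $h\langle X^+-X,\mathcal A(X)\rangle\ge\frac12|X^+-X|^2$. ∎

### 4.3 Long-time behavior

The test directions in the next proof come from [10] (see also [5]). The use of common noise to turn an energy bound into collapse follows [1].

**Theorem 4.4.**

*(i) If $\int_0^\infty|\dot\beta_t|\,dt<\infty$ and $\beta_t\to\beta>0$, then every $\omega$-limit point of a solution is stationary for $\Theta_\beta$.*

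*(ii) If $d\ge3$, the Dirac masses are the only local minimizers of $\mathcal I_\beta$. For any number of tokens, every equilibrium other than a single cluster is linearly unstable.*

*(iii) Let $d\ge3$ and $\varepsilon>0$. Let $n$ tokens with empirical measure $\mu_t$ solve $dx_i=v_{\mu_t}(x_i)\,dt+\sqrt{2\varepsilon}\,P_{x_i}\circ dW_t$, with heads $\Theta_\beta$ and one common Brownian motion $W$ in $\mathbb R^d$. From every initial configuration, $\max_{i,j}|x_i-x_j|\to0$ almost surely. Uniformly in $n$,*
$$
\mathbb E\,\mathcal I_\beta(\mu_t)\le\min\Big\{\frac\beta2\exp\big(-2\varepsilon(d-3)e^{-\beta}t\big),\ \frac{\beta e^\beta}{4\varepsilon t}\Big\}.
$$

*Proof.* (i) By (4.1) and (4.3), $\int_0^\infty\|v_t\|^2dt<\infty$. The integrand is a continuous function of $(\mu_t,\beta_t)$, which is a uniformly continuous curve in a compact set. So the integrand tends to zero, and the claim follows by continuity.

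(ii) Let $f_1,\dots,f_d$ be an orthonormal basis and $\xi_k=P_Xf_k$. Let $\mathcal Q(\mu)$ be the sum over $k$ of the second derivatives of $\mathcal I_\beta$ along the curves $\exp_X(t\xi_k)$ at $t=0$. These curves have acceleration $-|\xi_k|^2X$, and $\sum_k|\xi_k|^2=d-1$.

Let $X'$ be a conditionally independent copy of $X$ given $Y$, and put $c=\langle X,X'\rangle$. Then
$$
\sum_k\mathbb E|\bar\xi_k|^2=\mathbb E\operatorname{tr}(P_XP_{X'})=\mathbb E(d-2+c^2),\qquad\mathbb E\langle X,\mathcal A(X)\rangle=\beta\,\mathbb Ec .
$$
By Lemma 4.2,
$$
-\mathcal Q(\mu)\ge\beta\,\mathbb E\big[d-2+c^2-(d-1)c\big]=\beta\,\mathbb E\big[(d-3)(1-c)+(1-c)^2\big].
$$

With $\rho=e^{-\beta/2}\mathcal N(0,\beta\,\mathrm{Id})$, the law of $(X,X')$ has density $\rho(e_xe_y/Z_\mu)$ with respect to $\mu\otimes\mu$. This is the head-averaged attention kernel. Since $\rho(Z_\mu)=1$, the Cauchy–Schwarz inequality bounds it below by $\rho(e_{(x+y)/2})^2\ge e^{-\beta}$. Jensen's inequality and (4.1) now give
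$$
-\mathcal Q(\mu)\ge e^{-\beta}\Big(2(d-3)\,\mathcal I_\beta(\mu)+\tfrac4\beta\,\mathcal I_\beta(\mu)^2\Big).\tag{4.5}
$$
Unless $\mu$ is a Dirac mass, one of the second derivatives is therefore negative. Both claims follow.

(iii) We have $\sum_k\nabla_{\xi_k}\xi_k=-\sum_k\langle x,f_k\rangle P_xf_k=0$. By Itô's formula, the drift of $\mathcal I_\beta(\mu_t)$ is $-\|v_t\|^2+\varepsilon\mathcal Q(\mu_t)$. The two terms of (4.5) give the two bounds, using Jensen's inequality for the second. Thus $\mathcal I_\beta(\mu_t)$ is a nonnegative supermartingale whose mean tends to zero, and it tends to zero almost surely. Compactness of $S^n$ gives the collapse. ∎

## 5 Robustness and stability

### 5.1 Perturbation of the input

**Theorem 5.1.** *In every dimension, any two solutions with heads $\Theta_{\beta_t}$ satisfy*
$$
\mathrm W_2(\mu_t,\mu_t')\le\mathrm W_2(\mu_0,\mu_0')\,\exp\int_0^t\big(2\beta_s+\sqrt{2/\pi}\,\beta_s^{3/2}\big)\,ds .
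$$

*Proof.* Let $X,X'$ follow the characteristics from an optimal coupling. Since both are unit vectors,
$$
\begin{aligned}
\tfrac12\tfrac d{dt}\mathbb E|X-X'|^2={}&\mathbb E\langle X-X',\mathcal A(X)-\mathcal A(X')\rangle\\
&-\tfrac12\mathbb E\Big[|X-X'|^2\big(\langle X,\mathcal A(X)\rangle+\langle X',\mathcal A(X')\rangle\big)\Big].
\end{aligned}
$$
Bound the first term by Lemma 4.2 along the segment from $X'$ to $X$, which stays in the unit ball. Bound the second using $|\mathcal A|\le\beta_t$. Grönwall's lemma concludes the proof. ∎

**Remark 5.2.** The leading term is sharp. Let $\mu=\frac12(\delta_o+\delta_{-o})$, add a token of vanishing mass on the equator, and displace it slightly towards $o$. The displacement grows at the rate $\beta^2\,\mathbb E\cosh^{-2}(\sqrt\beta\,G_1)$, which is asymptotic to $\sqrt{2/\pi}\,\beta^{3/2}$ as $\beta\to\infty$.

No dimension-free polynomial exponent exists for the single head $D=V=\beta\,\mathrm{Id}$. Let $o,f_1,\dots,f_n,\eta$ be orthonormal, with $n\ge e^{\beta/2}$. Put mass $\epsilon=e^{-\beta(\sqrt2-1)/2}$ at $o$ and spread the rest equally over the points $(o+f_i)/\sqrt2$. Each of these gives attention at least $1/3$ to $o$.

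Infinitesimal displacements $h_i\eta$ obey $\dot h_i=\beta\sum_jA_{ij}h_j-\lambda_ih_i$, where $A$ is the attention matrix and $\lambda_i\le\beta$. Take $h=1$ at $o$ and $h=\sqrt\epsilon$ elsewhere. The initial growth rate of $\mathrm W_2$ is then at least $\frac\beta6(1-\epsilon)\epsilon^{-1/2}-\beta$, and $\epsilon^{-1/2}\ge e^{\beta/10}$.

### 5.2 Finitely many Ornstein–Uhlenbeck heads

By Corollary 3.2, finitely many heads can only approximate the gradient flow. The approximation is uniform over all prompts. For unsymmetrized noise, this yields an upper bound at the rate observed in [11].

**Theorem 5.3.** *Fix $\beta>0$. Let $D^1_t,\dots,D_t^H$ be independent stationary solutions of (4.4) with $\beta_t\equiv\beta$. Let $\mu_t$ solve (1.1) for the empirical distribution of the tied heads $D^h_t$, with velocity $v^H_t$. Let $v_t$ be the field of $\Theta_\beta$ at $\mu_t$. There is $C=C(d,\beta)$ such that, for all $\mu_0$, $H$ and $T>0$,*
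$$
\frac1T\,\mathbb E\int_0^T\big(\|v_t^H\|^2+\|v_t\|^2\big)\,dt\le\frac\beta T+\frac CH .
$$

*Proof.* Apply (4.3) with $w=v^H$, and then (4.1). Pathwise,
$$
\int_0^T\big(\|v_t^H\|^2+\|v_t\|^2\big)dt\le\beta+\int_0^T\|v_t^H-v_t\|^2dt .
$$
Since $\mu_t$ depends on the weights, we bound the last integrand uniformly in $\mu$.

Set $f_{\mu,x}(D)=P_xD\,\nabla\log Z_\mu(D^\top x)$. This function and each of its derivatives in $D$ are $O(1+|D|)$, uniformly in $\mu$ and $x$, where $|D|$ is the Frobenius norm. Let $\omega(D)=(1+|D|^2)^{d^2}$, and fix an integer $s>d^2/2$. The functions $f_{\mu,x}/\omega$ form a bounded subset of the Sobolev space $\mathsf H^s(\mathbb R^{d\times d})$. Hence
$$
\|v_t^H-v_t\|\le C\,\Big\|\frac1H\sum_{h=1}^H(\zeta_h-\mathbb E\zeta_h)\Big\|_{\mathsf H^{-s}},\qquad\zeta_h=\omega(D_t^h)\,\delta_{D^h_t}.
$$
For each $t$, the $\zeta_h$ are independent, identically distributed and square integrable in the Hilbert space $\mathsf H^{-s}$, with a law independent of $t$. The mean square of the right side is therefore at most $C/H$. ∎

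## 6 Conclusions and future directions

Softmax attention can be a Wasserstein gradient flow once it is averaged over a suitable continuum of heads, and (1.2) describes exactly when. The energy is then of the form (3.1), and for tied Gaussian heads it is the information that queries carry about tokens. For isotropic heads with $d\ge6$, this mechanism and the single-head mobility are the only sources of a gradient structure in the sense of Definition 2.1.

Two questions are not settled here. The first is the classification with a non-constant mobility when $\Theta$ is not isotropic or $d\le5$. The second is whether almost every configuration collapses under $\Theta_\beta$ without noise. Theorem 4.4(ii) supplies the instability of all other equilibria, but we have not proved that each trajectory converges.
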